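# From stability islands to global decoherence in adaptive Kuramoto–Sakaguchi networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an adaptive network, stronger coupling can destabilize synchrony, because the master stability function may be negative only on a bounded island. This criterion concerns a single solution and leaves open what the network does instead. We prove a global counterpart for adaptive Kuramoto–Sakaguchi oscillators on undirected networks. For every plasticity rule with an island on the positive real axis, and for arbitrary natural frequencies, the time-averaged pairwise coherence of almost every solution is $O(1/\sigma)$ in the coupling strength $\sigma$. For identical oscillators on a fixed network, this order is exact. With phase noise of any fixed positive intensity, strong coupling destroys coherence from every initial condition. On regular networks this holds uniformly in the size, including the mean-field scaling. For the same rules without noise, we obtain a threshold above which almost no solution phase locks and, for identical all-to-all coupled oscillators, a lower bound on the number of in-phase clusters needed for transverse stability. We also determine exactly which sinusoidal rules destroy coherence on all undirected networks.

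---

Synaptic plasticity lets the connections of a neuronal network respond to the activity they carry. Similar feedback between nodes and links occurs in chemical, biological and social systems [1]. Phase oscillators with adaptive weights are the standard setting for studying its effect on synchronization. Simulations of such networks show chaotic asynchronous motion [2], frequency clusters and chimera-like states [3].

Berner, Vock, Schöll and Yanchuk [4] extended the master stability function of Pecora and Carroll [5] to adaptive networks. They found that adaptation can confine the stable region to an island. When the coupling grows, the scaled Laplacian eigenvalues leave the island, and their simulations pass from synchrony through multiclusters towards incoherence. The method has since been applied to diluted networks [6] and to heterogeneous plasticity [7]. It explains the first step of this transition. It cannot exclude that the network settles on some other coherent attractor.

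Rigorous work has concentrated on coherent states. For all-to-all coupling, the phase-locked states have been classified, their linear stability has been analyzed, and multiclusters have been constructed [8,9]. Sufficient conditions for synchronization are known [10,11], as are explicit basins of in-phase and antipodal states [12]. Continuum limits have been derived [13], and chimeras in a low-rank variant have been followed numerically [14]. To our knowledge, it has not been proved that typical solutions become incoherent.

Here we give such a proof. Its basis is an identity which expresses the average rate at which the phase dynamics expands volume as a quadratic form in the phase-locking values of the links. The island condition makes this form positive definite. A coherent motion would then expand volume at a rate proportional to the coupling, which a bounded phase space cannot sustain. The argument requires no knowledge of the attractors.

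We study the system

$$d\phi_i=\Big(\omega_i-\sigma\sum_{j=1}^N a_{ij}\kappa_{ij}\,g(\theta_{ij})\Big)dt+\sqrt{2D}\,dW_i, \tag{1}$$

$$\dot\kappa_{ij}=-\epsilon\big(\kappa_{ij}+h(\theta_{ij})\big), \tag{2}$$

where $\theta_{ij}=\phi_i-\phi_j$, $g(\theta)=\sin(\theta+\alpha)$, $h(\theta)=\sin(\theta+\beta)$ and $\sigma,\epsilon>0$. The $W_i$ are independent Brownian motions. For $D=0$ and equal frequencies $\omega_i$, this is the phase model of Ref. [4], with the coupling sign used in its general equations and in its characteristic polynomial.

The adjacency matrix $A$ has entries $a_{ij}\in\{0,1\}$ and $a_{ii}=0$. There is one weight $\kappa_{ij}$ for each of the $M=\sum_{i,j}a_{ij}>0$ links. The network is *undirected* if $A$ is symmetric; $\kappa_{ij}$ and $\kappa_{ji}$ remain separate variables. We write $r$ for the largest row sum of $A$ and $K=\sigma r$ for the total coupling. Initial conditions lie in the forward invariant set $X=\mathbb T^N\times[-1,1]^M$, and "almost every" refers to Lebesgue measure. The average over links is $[f]=M^{-1}\sum_{i,j}a_{ij}f_{ij}$. The upper and lower limits of $T^{-1}\int_0^T f\,dt$ as $T\to\infty$ are denoted by $\langle f\rangle^+$ and $\langle f\rangle^-$.

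The plasticity rule enters our results through

$$p=\cos\alpha\sin\beta,\qquad q=-\sin\alpha\cos\beta,\qquad c=\min(p,q). \tag{3}$$

Thus $p-q=\sin(\alpha+\beta)$ and $p+q=\sin(\beta-\alpha)$. For a Laplacian eigenvalue $\mu$, the master stability polynomial of Ref. [4] is

$$\lambda^2+(\epsilon-\sigma\mu p)\lambda+\epsilon\sigma\mu(q-p). \tag{4}$$

There is an island on the positive real axis exactly when $0<p<q$, and it covers the interval $0<\sigma\mu<\epsilon/p$. We call such rules *island rules*. They satisfy $c=p>0$.

To measure coherence, we use the phase-locking value [15] over the adaptation time $1/\epsilon$:

$$\dot w_{ij}=\epsilon\big(e^{\mathrm i\theta_{ij}}-w_{ij}\big),\qquad w_{ij}(0)=e^{\mathrm i\theta_{ij}(0)},\qquad C(t)=\big[|w|^2\big]. \tag{5}$$

The coherence $C$ lies in $[0,1]$ and equals one for every phase-locked state, including splay states. If $\theta_{ij}$ eventually stays in an arc of length $2\gamma<\pi$, then $\liminf|w_{ij}|\ge\cos\gamma$. Small $C$ therefore means that few links are even approximately locked, at any phase lag.

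**Theorem 1 (global decoherence).** *Let the network be undirected, $c>0$ and $D=0$. For arbitrary natural frequencies and almost every initial condition,*

$$\langle C\rangle^+\le\frac{\epsilon}{c\,\sigma}. \tag{6}$$

*If the frequencies are equal, every solution satisfies $\langle C\rangle^-\ge\epsilon/(\epsilon+2\sigma r)$.*

For identical oscillators on a fixed network, the typical coherence is thus of exact order $1/\sigma$. The proof also shows that the root-mean-square weight is of order $\sigma^{-1/2}$, while the root-mean-square velocity difference across a link is of order $\sigma^{1/2}$. For all-to-all coupling, the Kuramoto order parameter $R=|N^{-1}\sum_je^{\mathrm i\phi_j}|$ of almost every solution obeys $\langle R^2\rangle^+\le 1/N+\sqrt{\epsilon/(c\sigma)}$.

The bound (6) does not depend on the network, but it requires each link to be strong. It says nothing in the mean-field scaling $\sigma=K/r$ with $r\to\infty$. The reason is that the $M$ weights contract volume at the total rate $\epsilon M$, which then exceeds the expansion that the $N$ phases can produce. Weak noise allows us to replace the volume balance by an entropy balance for the phases alone.

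**Theorem 2 (uniformity in the network size).** *Let the network be undirected, $c>0$, $\epsilon\le K$ and $0<D\le\sqrt{\epsilon K}$. Put*

$$B=\frac{Nr}{M}\left(\frac{\epsilon^2\ell^2}{KD}\right)^{1/3},\qquad \ell=3+\ln\frac KD. \tag{7}$$

*For arbitrary natural frequencies, every initial condition and all $t\ge0$,*

$$\mathbb E\,C(t)\le\frac4c\big(e^{-\epsilon t}+B\big). \tag{8}$$

*Moreover, $\langle C\rangle^+\le 3B/c$ almost surely.*

For constant row sum, as assumed in Ref. [4], we have $Nr/M=1$. Then (8) depends on the network only through $K$, and $B\to0$ as $K\to\infty$ for every fixed $D>0$. Since the estimate holds for all $N$ and $t$, the limits of large size and long time may be taken in either order.

The noise may be far too weak to cause decoherence by itself. Uncoupled identical oscillators have $\mathbb E\,C(t)\to\epsilon/(\epsilon+2D)$. For $D=\epsilon(\epsilon/K)^{1/2}$ this value tends to one as $K\to\infty$, whereas $B$ tends to zero.

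We next describe the earlier stages of the transition, where no noise is needed. A solution *phase locks* if all differences $\theta_{ij}$ converge modulo $2\pi$. For a connected undirected network, let $\mu_{\max}$ be the largest Laplacian eigenvalue and $\bar\mu=M/(N-1)$ the mean of the nonzero ones.

**Theorem 3 (loss of phase locking).** *Consider an island rule on a connected undirected network with $D=0$. If $\sigma\bar\mu>\epsilon/p$, then, for arbitrary natural frequencies, the initial conditions that phase lock have measure zero. If the frequencies and the row sums are constant and $\sigma\mu_{\max}<\epsilon/p$, they have positive measure.*

Hence all locked states are unstable once the mean of the scaled spectrum has passed the end of the island. For identical all-to-all coupled oscillators, the two conditions meet at

$$\sigma_c=\frac{\epsilon}{pN}. \tag{9}$$

In that case the linear instability also follows from the state-by-state analysis of Refs. [8,9]. For the all-to-all simulation in Ref. [4], with $N=200$, $\alpha=0.49\pi$, $\beta=0.88\pi$ and $\epsilon=0.01$, we have $\sigma_c\approx0.0043$. Synchrony was observed there at $\sigma=0.002$, and three clusters at $\sigma=0.006$.

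Beyond $\sigma_c$, clusters must keep splitting. A partition of identical all-to-all coupled oscillators into $m$ groups defines an invariant *cluster manifold*. On it, the phases agree within each group, the weights within a group equal $-\sin\beta$, and the other weights depend only on the ordered pair of groups. The motion of the groups may be periodic, quasiperiodic or chaotic. A solution on the manifold is *transversally unstable* if it has a positive transverse Lyapunov exponent, defined as an upper limit.

**Theorem 4 (fragmentation).** *Consider an island rule for identical all-to-all coupled oscillators with $D=0$. For almost every initial point of a cluster manifold with $m$ groups, the solution is transversally unstable or satisfies $\langle C\rangle^+\le m\sigma_c/\sigma$. In particular, almost all solutions on the manifold are transversally unstable unless*

$$m^2\ge\frac{\sigma}{\sigma_c}\,\frac{N-m}{N-1}. \tag{10}$$

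Transverse stability on a set of positive measure therefore requires at least $\min\big(N/2,\sqrt{\sigma/(2\sigma_c)}\big)$ clusters. For $m=1$, condition (10) reproduces the exact threshold (9). The theorem also applies to antipodal clusters, because shifting $\phi_i$ by $\pi$ and reversing the signs of all $\kappa_{ij}$ and $\kappa_{ji}$ is a symmetry of the model.

Finally, we determine which rules lead to decoherence. For $D=0$ and equal frequencies, let $C^*(A,\sigma)$ be the essential supremum of $\langle C\rangle^+$ over $X$.

**Theorem 5 (classification of rules).** *Let $D=0$ and let the frequencies be equal.*

*(a) $C^*(A,\sigma)\to0$ as $\sigma\to\infty$ for every undirected network if and only if $p>0$ and $q>0$.*

*(b) Consider all-to-all coupling with $N\ge3$. If $p>0$ and $p+q>0$, then*

$$C^*\le\frac{1}{\min\big(p,(p+q)/2\big)}\left(\frac\epsilon\sigma+\frac1{2(N-1)}\right). \tag{11}$$

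*For every other rule with $(p,q)\ne(0,0)$, we have $C^*=1$ whenever $\sigma N/\epsilon$ is sufficiently large.*

Apart from the isolated points $p=q=0$, large all-to-all networks thus decohere at strong coupling precisely when $\cos\alpha\sin\beta>0$ and $\sin(\beta-\alpha)>0$. By (4), weak coupling makes synchrony exponentially stable when $q>p$. Among these rules, the ones that decohere are exactly the island rules.

The Supplemental Material contains all proofs and two extensions. On directed networks, the upper bounds of Theorems 1 and 2 hold with an additional asymmetry term. For random directed networks with in-degree $r$, this term is $O(r^{-1/2})$ with high probability. For a $C^1$-open class of nonsinusoidal functions $g$ and $h$, the mean coherence on undirected networks stays bounded away from one at strong coupling.

In conclusion, the stability island of the adaptive Kuramoto–Sakaguchi model governs typical solutions throughout phase space. Several questions remain open. We have no noise-free version of Theorem 2, and we do not claim that its exponent $1/3$ is optimal. The bounds (6) and (8) become informative only at couplings much larger than those simulated in Ref. [4]. Small $C$ does not exclude equal long-time mean frequencies or order in higher harmonics. The FitzHugh–Nagumo network of Ref. [4] is not covered, since its amplitude variables also contribute to the volume balance.

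---

# Supplemental Material

## I. Phase-space divergence and coherence

This section establishes the basic identity and proves Theorem 1. Write $F_i(\phi,\kappa)=-\sigma\sum_ja_{ij}\kappa_{ij}g(\theta_{ij})$. The divergence of the phase equations and its normalized version are

$$\Delta(\phi,\kappa)=\sum_i\frac{\partial F_i}{\partial\phi_i}=-\sigma M\,[\kappa\,g'(\theta)],\qquad \delta=\frac{\Delta}{\sigma M}. \tag{S1}$$

On $X$ we have $|F_i|\le K$, $|\delta|\le1$ and $|\dot\kappa_{ij}|\le2\epsilon$. Let $w_{ij}=x_{ij}+\mathrm iy_{ij}$, and define

$$V=[\,px^2+qy^2\,],\qquad \Gamma=\cos\alpha\cos\beta\,[y\cos\theta]-\sin\alpha\sin\beta\,[x\sin\theta].$$

Note that $V\ge cC$ and $|V|\le1$.

**Lemma 1.** *Along every solution, with or without noise,*

$$\dot V=2\epsilon\big(\delta-\Gamma-V+e(t)\big),\qquad |e(t)|\le2e^{-\epsilon t}. \tag{S2}$$

*On an undirected network, $\Gamma=0$.*

*Proof.* Both $\kappa_{ij}$ and $-\operatorname{Im}(e^{\mathrm i\beta}w_{ij})$ solve the linear equation (2), and both start in $[-1,1]$. Therefore

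$$|\kappa_{ij}+x_{ij}\sin\beta+y_{ij}\cos\beta|\le2e^{-\epsilon t}. \tag{S3}$$

Insert this into (S1), with $g'(\theta)=\cos\alpha\cos\theta-\sin\alpha\sin\theta$. The result is

$$\delta=[\,px\cos\theta+qy\sin\theta\,]+\Gamma-e(t),\qquad |e(t)|\le2e^{-\epsilon t}.$$

By (5), $\dot V=2\epsilon([px\cos\theta+qy\sin\theta]-V)$, which gives (S2). The products $y_{ij}\cos\theta_{ij}$ and $x_{ij}\sin\theta_{ij}$ change sign when $i$ and $j$ are exchanged. Their link averages therefore vanish for symmetric $A$. ∎

A relation between the divergence and a quadratic form in memory variables also underlies the Gaussian invariant measures of the Nosé–Hoover thermostat [16] and of self-repelling diffusions [17]. Lemma 1 shows that the adaptive network has a damped version of this structure.

Averaging (S2) in time, and solving it for $V$, we obtain

$$\langle V\rangle^+=\langle\delta-\Gamma\rangle^+, \tag{S4}$$

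$$V(t)\le4e^{-\epsilon t}+\int_0^t2\epsilon e^{-2\epsilon(t-u)}\big(\delta(u)-\Gamma(u)\big)\,du. \tag{S5}$$

We will also use the representation

$$w_{ij}(t)=\int e^{\mathrm i\theta_{ij}(u)}\,\nu_t(du). \tag{S6}$$

Here $\nu_t$ is the probability measure on $[0,t]$ with density $\epsilon e^{-\epsilon(t-u)}$ and an atom of mass $e^{-\epsilon t}$ at zero.

The next lemma is an elementary form of the positivity of entropy production [18].

**Lemma 2.** *Let $v$ be a smooth vector field on $\mathbb T^n\times\mathbb R^d$ with a compact forward invariant set $Y$. Then $\langle\operatorname{div}v\rangle^+\le0$ for almost every initial point in $Y$.*

*Proof.* The Jacobian of the time-$k$ map is $J_k=\exp\int_0^k\operatorname{div}v\,dt$. This map sends $Y$ injectively into itself, so $\int_YJ_k\le\operatorname{vol}Y$. The subset of $Y$ where $J_k>k^2$ thus has volume at most $k^{-2}\operatorname{vol}Y$. By the Borel–Cantelli lemma, almost every point satisfies $\int_0^k\operatorname{div}v\,dt\le2\ln k$ for all large integers $k$. Since $\operatorname{div}v$ is bounded on $Y$, the claim follows. ∎

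*Proof of Theorem 1.* The divergence of (1)–(2) is $\Delta-\epsilon M$. By Lemma 2, almost every solution satisfies

$$\langle\delta\rangle^+\le\epsilon/\sigma. \tag{S7}$$

Together with (S4) and $V\ge cC$, this proves (6).

For the lower bound, put $z_{ij}=\bar w_{ij}e^{\mathrm i\theta_{ij}}$. Then

$$\frac{d}{dt}|w_{ij}|^2=2\epsilon\big(\operatorname{Re}z_{ij}-|w_{ij}|^2\big) \tag{S8}$$

and $\dot z_{ij}=\epsilon(1-z_{ij})+\mathrm i\dot\theta_{ij}z_{ij}$. Combining the two equations gives

$$\frac d{dt}\Big[\operatorname{Re}z+\tfrac12|w|^2\Big]=\epsilon(1-C)-[\dot\theta\operatorname{Im}z]\ge\epsilon(1-C)-[\dot\theta^2]^{1/2}C^{1/2}. \tag{S9}$$

For equal frequencies, $\dot\theta_{ij}=F_i-F_j$. The symmetry of $A$ and the Cauchy–Schwarz inequality yield

$$[\dot\theta^2]\le\frac{4r}M\sum_iF_i^2\le4K^2[\kappa^2]. \tag{S10}$$

By (S3), $[\kappa^2]^{1/2}\le C^{1/2}+2e^{-\epsilon t}$. The right side of (S9) is therefore at least $\epsilon-(\epsilon+2K)C-4Ke^{-\epsilon t}$. The left side is the derivative of a bounded function and has time average zero. Hence $\langle C\rangle^-\ge\epsilon/(\epsilon+2K)$. ∎

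We now verify the statements made after Theorem 1. By (S3) and symmetry,

$$[\kappa^2]=[x^2\sin^2\beta+y^2\cos^2\beta]+O(e^{-\epsilon t}).$$

The leading term lies between $c^2C$ and $C$, so the mean-square weight is of order $1/\sigma$. Then (S10) bounds the time average of $[\dot\theta^2]$ above by a multiple of $\sigma$. Averaging (S9) and applying the Cauchy–Schwarz inequality in time gives the matching lower bound for large $\sigma$. For all-to-all coupling, $R^2=1/N+(1-1/N)[\cos\theta]$. By (5), the difference $[\cos\theta]-[x]$ has time average zero, and $[x]\le C^{1/2}$.

## II. Entropy estimate for noisy networks

This section proves Theorem 2. We compare the network, over a short time window, with one whose weights are frozen.

**Lemma 3.** *Let $D>0$ and $0<s\le\tau$. For every network and every initial condition,*

$$\frac1N\,\mathbb E\int_0^\tau\Delta\,dt\le Ks+\frac{K^2s}{4D}+\ln\Big(1+\sqrt{\frac{\pi}{Ds}}\Big)+K\epsilon\tau^2+\frac{K^2\epsilon^2\tau^3}{3D}. \tag{S11}$$

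*Proof.* Let $\kappa^0$ be the initial weights, and let $\mathbb P$ be the law of the phase path on $[0,\tau]$. The weights are determined by $\kappa^0$ and the past of this path. Let $\mathbb Q$ be the law of a diffusion with the same initial phases and noise intensity, whose drift is $\omega$ on $[0,s]$ and $\omega+F(\phi,\kappa^0)$ on $(s,\tau]$.

In each coordinate, the two drifts differ by at most $K$ on $[0,s]$, and by at most $2K\epsilon t$ at later times $t$. Girsanov's theorem bounds the relative entropy by

$$H(\mathbb P\,|\,\mathbb Q)\le\frac N{4D}\Big(K^2s+\int_0^\tau(2K\epsilon t)^2dt\Big)=N\Big(\frac{K^2s}{4D}+\frac{K^2\epsilon^2\tau^3}{3D}\Big). \tag{S12}$$

Set $I=\int_s^\tau\Delta(\phi(t),\kappa^0)\,dt$. To estimate $\mathbb E_{\mathbb Q}e^I$, let $f(t,\psi)$ be the expectation of $\exp\int_0^t\Delta(\phi(u),\kappa^0)\,du$ for the diffusion with drift $v=\omega+F(\cdot,\kappa^0)$ started at $\psi$. Since $\Delta(\cdot,\kappa^0)=\operatorname{div}v$, the Feynman–Kac formula reads

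$$\partial_tf=D\nabla^2f+v\cdot\nabla f+(\operatorname{div}v)f=D\nabla^2f+\operatorname{div}(fv),\qquad f(0,\cdot)=1.$$

Thus $f(t,\cdot)$ is positive and has mean one on $\mathbb T^N$ for all $t$. This is an identity of the integral fluctuation type [19].

Under $\mathbb Q$, the coordinates of $\phi(s)$ are independent. Relative to the uniform probability measure on the circle, each has density at most

$$\sum_{k\in\mathbb Z}e^{-Dk^2s}\le1+\sqrt{\pi/(Ds)}.$$

By the Markov property,

$$\mathbb E_{\mathbb Q}e^I=\mathbb E_{\mathbb Q}f(\tau-s,\phi(s))\le\Big(1+\sqrt{\pi/(Ds)}\Big)^N. \tag{S13}$$

The entropy inequality $\mathbb E_{\mathbb P}I\le H(\mathbb P\,|\,\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^I$ now bounds $\mathbb E_{\mathbb P}I$ through (S12) and (S13).

Finally, $|\Delta|\le NK$ and $|\Delta(\phi,\kappa(t))-\Delta(\phi,\kappa^0)|\le2NK\epsilon t$. Therefore $\int_0^\tau\Delta\,dt\le I+NKs+NK\epsilon\tau^2$, and (S11) follows. ∎

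*Proof of Theorem 2.* Choose

$$s=\frac D{K^2},\qquad \tau=\Big(\frac{\ell D}{K^2\epsilon^2}\Big)^{1/3},\qquad b=\Big(\frac{\epsilon^2\ell^2}{KD}\Big)^{1/3}.$$

The hypotheses give $D\le K$, $\ell\ge3$ and $(\tau/s)^3=\ell K^4/(\epsilon D)^2>1$. The first three terms on the right of (S11) sum to at most

$$1+\tfrac14+\ln(1+\sqrt\pi)+\ln(K/D)\le\ell.$$

Moreover,

$$\frac{\ell}{K\tau}=\frac{K\epsilon^2\tau^2}{D}=b,\qquad \Big(\frac{\epsilon\tau}b\Big)^3=\frac{D^2}{\ell\epsilon K}\le\frac13,$$

so $\epsilon\tau\le0.7\,b$. Since $NK/(\sigma M)=Nr/M$, Lemma 3 gives $\tau^{-1}\mathbb E\int_0^\tau\delta\,dt\le(4/3+0.7)B$. This bound is uniform on $X$. Writing $\mathcal F_u$ for the history up to time $u$, the Markov property of $(\phi,\kappa)$ yields

$$\mathbb E\Big(\frac1\tau\int_u^{u+\tau}\delta\,dt\;\Big|\;\mathcal F_u\Big)\le2.1\,B\qquad(u\ge0). \tag{S14}$$

Fix $t$ and put $\rho(u)=2\epsilon e^{-2\epsilon(t-u)}$. Choose $t_0\in[0,\tau)$ and $n\ge0$ such that the points $t_k=t_0+k\tau$ end at $t_n=t$. As $\rho$ is increasing and $\delta\le1$,

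$$\int_0^t\rho\,\delta\,du\le\tau\rho(t_0)+\sum_{k<n}\Big(\rho(t_k)\int_{t_k}^{t_{k+1}}\delta\,du+\tau\big(\rho(t_{k+1})-\rho(t_k)\big)\Big).$$

The terms without $\delta$ sum to $2\epsilon\tau\le1.4\,b\le1.4\,B$. Also $\sum_{k<n}\tau\rho(t_k)\le1$. By (S14), the expectation of the integral is at most $3.5\,B$. Now (S5) and $V\ge cC$ prove (8).

For the almost sure statement, subtract from each window average $\tau^{-1}\int_{k\tau}^{(k+1)\tau}\delta\,dt$ its conditional expectation given $\mathcal F_{k\tau}$. The results are bounded martingale differences, so their averages tend to zero almost surely. Thus

$$\langle\delta\rangle^+\le3B\quad\text{almost surely}, \tag{S15}$$

and (S4) completes the proof. ∎

## III. Loss of phase locking

This section proves Theorem 3. We factor out the common rotation of all phases. A solution then phase locks exactly when it converges to an equilibrium, at which $\kappa_{ij}=-h(\theta_{ij})$.

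The variations $\xi_i$ of the phases and $\chi_{ij}$ of the weights satisfy, along any solution,

$$\begin{aligned}\dot\xi_i&=-\sigma\sum_ja_{ij}\big(\kappa_{ij}g'(\theta_{ij})(\xi_i-\xi_j)+g(\theta_{ij})\chi_{ij}\big),\\ \dot\chi_{ij}&=-\epsilon\big(\chi_{ij}+h'(\theta_{ij})(\xi_i-\xi_j)\big).\end{aligned} \tag{S16}$$

At a locked state, define the matrices $P$ and $U$ by

$$(P\xi)_i=\sigma\sum_ja_{ij}(hg')(\theta_{ij})(\xi_i-\xi_j),\qquad (U\xi)_i=\sigma\sum_ja_{ij}(gh)'(\theta_{ij})(\xi_i-\xi_j).$$

Eliminating $\chi$ by a Schur complement shows that the characteristic polynomial of (S16) is

$$(\lambda+\epsilon)^{M-N}\det\big(\lambda^2+(\epsilon-P)\lambda-\epsilon U\big). \tag{S17}$$

*Proof of Theorem 3.* The determinant in (S17) is monic of degree $2N$, and its roots sum to $\operatorname{tr}P-\epsilon N$. Both $P$ and $U$ annihilate constant vectors, so the determinant contains the factor $\lambda(\lambda+\epsilon)$. The remaining $2(N-1)$ roots sum to $\operatorname{tr}P-\epsilon(N-1)$. Pairing each link with its reverse gives

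$$\operatorname{tr}P=\sigma M\,[\,p\cos^2\theta+q\sin^2\theta\,]\ge\sigma Mp.$$

If $\sigma\bar\mu>\epsilon/p$, the sum of the remaining roots is positive. Every equilibrium then has an eigenvalue with positive real part.

We apply the center-stable manifold theorem [20, Theorem III.7] to the time-one map. It gives a neighborhood of each such equilibrium in which the points whose forward orbits never leave lie on a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover all equilibria. A convergent solution eventually stays in one of them. Its initial point therefore belongs to a countable union of preimages of these discs under integer-time maps, which is a null set.

For constant frequencies and row sums, the synchronous state exists. There $P=\sigma pL$ and $U=\sigma(p-q)L$, where $L$ is the Laplacian, so (S17) reduces to the factors (4). If $\sigma\mu_{\max}<\epsilon/p$, their coefficients are positive for every nonzero $\mu$. Synchrony then attracts an open neighborhood, which meets $X$ in a set of positive measure. ∎

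## IV. Fragmentation of cluster states

This section proves Theorem 4. We combine Lemma 2 on the cluster manifold with the perturbations that separate two members of one cluster, as in the evaporation exponents of Ref. [21].

*Proof of Theorem 4.* Let the groups be $G_1,\dots,G_m$, with sizes $n_k$ and phases $\Phi_k$, and put $\Phi_{kl}=\Phi_k-\Phi_l$. Let $u_{kl}$ be the common value of $\kappa_{ij}$ for $i\in G_k$ and $j\in G_l$, with $u_{kk}=-\sin\beta$. The manifold is parametrized by $\mathbb T^m\times[-1,1]^{m(m-1)}$. Define

$$S_k=-\sigma\sum_{l\ne k}n_lu_{kl}\,g'(\Phi_{kl}),\qquad T_k=S_k+\sigma pn_k.$$

The flow on the manifold has divergence $\sum_kS_k-\epsilon m(m-1)$. By Lemma 2, almost every solution on it satisfies

$$\Big\langle\sum_kS_k\Big\rangle^+\le\epsilon m(m-1). \tag{S18}$$

Take such a solution, and suppose that it is not transversally unstable.

If $n_k\ge2$, choose distinct $i,i'\in G_k$ and set

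$$\zeta=\xi_i-\xi_{i'},\qquad Y_l=\sum_{j\in G_l\setminus\{i\}}\chi_{ij}-\sum_{j\in G_l\setminus\{i'\}}\chi_{i'j}\qquad(l=1,\dots,m).$$

These $m+1$ linear functionals are independent and vanish on the tangent space of the manifold. By (S16), they obey the closed system

$$\dot\zeta=T_k\zeta-\sigma\sum_lg(\Phi_{kl})Y_l,\qquad \dot Y_l=-\epsilon Y_l-\epsilon n_lh'(\Phi_{kl})\zeta.$$

By assumption, no solution of this system has a positive upper Lyapunov exponent. The same is then true of its Wronskian. Since the trace of the system is $T_k-\epsilon m$, we obtain

$$\langle T_k\rangle^+\le\epsilon m\qquad\text{whenever }n_k\ge2. \tag{S19}$$

On the manifold, the divergence (S1) splits as

$$\Delta=\sum_kn_k\big(S_k+\sigma p(n_k-1)\big)=\sum_k(n_k-1)T_k+\sum_kS_k.$$

By (S18) and (S19),

$$\langle\Delta\rangle^+\le\epsilon m(N-m)+\epsilon m(m-1)=\epsilon m(N-1).$$

With $M=N(N-1)$, the identity (S4) gives $\langle C\rangle^+\le\epsilon m/(p\sigma N)=m\sigma_c/\sigma$.

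Links within a group have $w_{ij}=1$. Hence

$$C\ge\frac{\sum_kn_k(n_k-1)}{N(N-1)}\ge\frac{N-m}{m(N-1)}.$$

The two bounds together imply (10). ∎

## V. Classification of the plasticity rules

This section proves Theorem 5. The stable locked states needed for the converse statements are of the types studied in Refs. [2,8,9]; we compute their spectra for completeness.

We use the generalized principle of linearized stability [22]. Suppose that an equilibrium lies on a $d$-dimensional smooth manifold of equilibria, that zero is an eigenvalue of algebraic multiplicity $d$, and that all other eigenvalues have negative real parts. Then all nearby solutions converge to equilibria. For our system modulo rotation, this implies $C^*=1$.

With $\gamma=\alpha+\beta$, we have

$$gh=\tfrac12\big(\cos(\alpha-\beta)-\cos(2\theta+\gamma)\big),\qquad hg'=\tfrac12\big(p+q+\sin(2\theta+\gamma)\big). \tag{S20}$$

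*Proof of Theorem 5(a).* Sufficiency is Theorem 1. For necessity, let $c\le0$ and take two mutually coupled oscillators. By (S20), a lag $\theta$ gives an equilibrium when $(p-q)\sin2\theta=0$. Apart from $-\epsilon$, its eigenvalues are the roots of

$$\lambda^2+\big(\epsilon-2\sigma(p\cos^2\theta+q\sin^2\theta)\big)\lambda-2\epsilon\sigma(p-q)\cos2\theta.$$

If $p<q$, then $p\le0$ and $\theta=0$ is stable. If $q<p$, then $q\le0$ and $\theta=\pi/2$ is stable. If $p=q\le0$, the equilibria form a circle, and the roots are $0$ and $2\sigma p-\epsilon<0$. In each case $C^*=1$ for all $\sigma$. ∎

*Proof of Theorem 5(b).* First let $p>0$ and $p+q>0$. If $p\le q$, then (11) follows from (6). If $p>q$, write

$$V=\tfrac12(p+q)\,C+\tfrac12(p-q)\,[\operatorname{Re}w^2].$$

Including the diagonal terms $w_{ii}=1$, the representation (S6) gives

$$\sum_{i,j}w_{ij}^2=\iint\Big|\sum_je^{\mathrm i(\phi_j(u)+\phi_j(u'))}\Big|^2\nu_t(du)\,\nu_t(du')\ge0.$$

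Thus $[\operatorname{Re}w^2]\ge-1/(N-1)$. Since $0<p-q\le1$, (11) follows from (S4) and (S7).

Every other rule satisfies either $p<q$ and $p\le0$, or $p\ge q$ and $p+q\le0$. In the first case, (4) shows that synchrony is stable for all $\sigma$.

In the second case, take $\phi_j=\pi j/N$. For $N\ge3$, both $\sum_je^{2\mathrm i\phi_j}$ and $\sum_je^{4\mathrm i\phi_j}$ vanish. By (S20), every configuration with $\sum_je^{2\mathrm i\phi_j}=0$ defines a locked state. The numbers $e^{2\mathrm i\phi_j}$ span the plane, so near our point these states form a manifold of dimension $N-3$ modulo rotation.

At this point, (S20) gives

$$(U\xi)_i=-\sigma\sum_{j=1}^N\sin(2\theta_{ij}+\gamma)\,\xi_j,\qquad P=\tfrac12\big(\sigma(p+q)L+U\big).$$

Both matrices are circulant. Each nonconstant Fourier mode contributes to (S17) a factor

$$\lambda^2+\Big(\epsilon-\tfrac12\sigma N(p+q)+\tfrac12\varrho\Big)\lambda+\epsilon\varrho, \tag{S21}$$

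where $-\varrho$ is the corresponding eigenvalue of $U$. For $N-3$ of these modes $\varrho=0$, which gives one zero root and one negative root each. For the two modes $\xi_j=e^{\pm2\mathrm i\phi_j}$,

$$\varrho=\tfrac12\sigma N(p-q\mp\mathrm i\cos\gamma),\qquad \operatorname{Re}\varrho\ge0,\qquad |\varrho|=\tfrac12\sigma N.$$

By the complex Routh–Hurwitz criterion, both roots of $\lambda^2+(b_0+\mathrm ib_1)\lambda+c_0+\mathrm ic_1$ have negative real parts exactly when $b_0>0$ and $b_0^2c_0+b_0b_1c_1-c_1^2>0$. For (S21), the last expression equals

$$\epsilon b_0^2\operatorname{Re}\varrho+\epsilon\big(\tfrac12b_0-\epsilon\big)(\operatorname{Im}\varrho)^2,\qquad b_0=\epsilon+\sigma N\Big(\frac{p-q}4-\frac{p+q}2\Big).$$

It is positive when $b_0>2\epsilon$. The coefficient of $\sigma N$ in $b_0$ is positive unless $p=q=0$. For large $\sigma N/\epsilon$, the principle above therefore applies, and $C^*=1$. ∎

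## VI. Directed networks and general coupling functions

This section proves the two extensions mentioned in the main text. The derivations of (S7), (S14) and (S15) used neither the symmetry of $A$ nor the sinusoidal form of the interaction. They hold for all networks and all smooth periodic functions with $|g|,|g'|,|h|\le1$.

For a directed network, define the asymmetry

$$\eta(A)=\max_{\psi\in\mathbb T^N}\Big|\frac1M\sum_{i,j}a_{ij}\sin(\psi_i-\psi_j)\Big|.$$

**Proposition 1.** *The upper bounds of Theorems 1 and 2 hold on every directed network after adding $\eta(A)/c$ to their right sides. If each node independently receives links from a uniformly chosen set of $r$ other nodes, then $\eta(A)\le4/\sqrt r$ with probability at least $1-(4/e^2)^N$.*

*Proof.* By (S6) and the product formula for sine and cosine, $[y\cos\theta]$ and $[x\sin\theta]$ are averages of terms $\pm[\sin(\psi_i-\psi_j)]$ with $\psi=\phi(t)\pm\phi(u)$. Hence

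$$|\Gamma|\le\big(|\cos\alpha\cos\beta|+|\sin\alpha\sin\beta|\big)\,\eta\le\eta.$$

Inserting this into (S4) and (S5) proves the first claim.

The expression $\sin(\psi_i-\psi_j)$ is bilinear in the vectors $\sin\psi$ and $\cos\psi$. So $\eta$ is at most the maximum of $[u_iv_j-u_jv_i]$ over $u,v\in\{\pm1\}^N$. For fixed $u$ and $v$, this average has expectation zero, and its $M=Nr$ terms lie in $[-2,2]$. The rows are independent, and Hoeffding's exponential moment bound remains valid for sampling without replacement within a row [23]. The average therefore exceeds $t$ with probability at most $e^{-Mt^2/8}$. Take $t=4/\sqrt r$ and sum over the $4^N$ pairs $(u,v)$. ∎

**Proposition 2.** *Let the network be undirected. Let $g$ and $h$ be smooth and $2\pi$-periodic with $|g|,|g'|,|h|\le1$, and suppose that for all $\theta,\theta'$*

$$h(\theta)g'(\theta)+h(-\theta)g'(-\theta)\ge2p_0>0,\qquad |h(\theta)-h(\theta')|\le\Lambda\,|e^{\mathrm i\theta}-e^{\mathrm i\theta'}|.$$

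*If $D=0$ and $\epsilon/\sigma<p_0$, then almost every solution satisfies*

$$\langle C\rangle^+\le1-\frac{(p_0-\epsilon/\sigma)^2}{2\Lambda^2}.$$

*If instead $\epsilon\le K$, $0<D\le\sqrt{\epsilon K}$ and $3B<p_0$, the same bound holds almost surely from every initial condition, with $3B$ in place of $\epsilon/\sigma$.*

*Proof.* Up to an error $2e^{-\epsilon t}$, we have $-\kappa_{ij}(t)=\int h(\theta_{ij}(u))\,\nu_t(du)$. By (S6), this integral differs from $h(\theta_{ij}(t))$ by at most

$$\Lambda\Big(\int|e^{\mathrm i\theta_{ij}(u)}-e^{\mathrm i\theta_{ij}(t)}|^2\,\nu_t(du)\Big)^{1/2}=\Lambda\,(2-2\operatorname{Re}z_{ij})^{1/2}.$$

Pairing opposite links and applying Jensen's inequality gives

$$\delta\ge p_0-\Lambda\big(2-2[\operatorname{Re}z]\big)^{1/2}-2e^{-\epsilon t}.$$

By (S8), which also holds with noise, $[\operatorname{Re}z]-C$ has time average zero. Averaging in time, applying Jensen's inequality again, and using (S7) or (S15) proves the claim. ∎

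The positivity condition is open in the $C^1$ topology, and island rules satisfy it with $p_0=p$. The bounds on $g$, $g'$ and $h$ can always be arranged by rescaling $\sigma$ and the weights.
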